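# The Redundancy Exponent of Finite-State Sequential Coding for Piecewise-Stationary Memoryless Sources

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Sequential probability assignment by time-invariant $K$-state machines is studied for memoryless sources whose statistics change abruptly at unknown times. For a fixed alphabet of $r$ letters and average segment length $L$, the minimax average redundancy is shown to equal**
$$\max\{L^{-1},\ K^{-1},\ K^{-2/(r-1)},\ (K^2L)^{-1/(r+1)}\}$$
**up to a factor $K^{o(1)}$. The lower bound holds up to a constant, for randomized machines too, as soon as one transition is allowed. The upper bound is attained by one randomized machine for all sequence lengths and numbers of transitions, and by a deterministic machine designed for the given $L$. For $N$ letters and a fixed positive number of transitions, $(r/2)\log N$ bits of model storage are therefore the threshold for redundancy $N^{-1+o(1)}$. Code lengths are ideal, and the machines have no external clock.**

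*Index Terms*— **Change detection, finite memory, finite-state machine, piecewise-stationary memoryless source, redundancy, storage complexity, strongly sequential coding, universal coding.**

## I. Introduction

An adaptive coder uses its memory for two purposes. It must hold an accurate estimate of the letter probabilities, and it must collect evidence that this estimate has become obsolete. Sliding windows and rescaled counters [11], [16] tie both tasks to one window length, so that accuracy is paid for by slow adaptation. This paper asks how much of that conflict is unavoidable for a coder of a given size.

The standard model for the question is the *piecewise-stationary memoryless source* (PSMS). For $N$ letters from an alphabet of size $r$ and a fixed number $C$ of transitions, Merhav [12] showed that the best possible redundancy, to first order, is
$$\left(\frac{r-1}{2}(C+1)+C\right)\frac{\log N}{N}\tag{1}$$
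bits per letter. Willems [19] attained this order by weighting over a transition diagram that grows with time. Pruned versions [7], [18], [20] keep $O(\log N)$ estimators and lose a logarithmic factor. Recently, Gafni, Iyengar, and Zeevi [6] obtained the corresponding order for squared error by a restart rule that stores past partial sums.

Shamir and Merhav [17] attained (1) with linear per-letter complexity, and then turned to schemes with fixed per-letter complexity and $O(\log N)$ bits of storage. Their decision weighting scheme has redundancy $O(\log N/N)$ when the transitions are large. Their block partitioning scheme has redundancy $O(\sqrt{\log N/N})$ for transitions of any size. Since (1) does not involve the storage, it cannot tell whether such schemes use their memory well.

Bounds that do involve the storage are known for stationary sources; see the survey [3]. Hellman and Cover [8] determined the power of finite-state hypothesis tests. Leighton and Rivest [10] proved that the optimal squared error in estimating a binary probability with $K$ states is of order $1/K$. Berg, Ordentlich, and Shayevitz [2] attained that order deterministically. Meron and Feder [13] studied finite-state prediction of individual binary sequences. These results do not determine the cost of transitions.

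Here we find the joint dependence on the number of states $K$ and the average segment length $L=N/(C+1)$. Define
$$\Phi(K,L)\triangleq\max\left\{\frac1L,\ \frac1K,\ K^{-2/(r-1)},\ (K^2L)^{-1/(r+1)}\right\}.\tag{2}$$
For fixed $r$ and any $C\ge1$, we prove that the minimax average redundancy of time-invariant $K$-state machines is $\Phi(K,L)$, up to a factor $2^{O(\sqrt{\log K\log\log K})}$.

The first three terms of (2) have familiar origins. They come from (1), from [10], and from covering the simplex with $K$ points. The fourth term expresses the competition between estimation and detection, and we know of no earlier bound of its form. For $r\ge3$ there are three regions:
$$\Phi(K,L)=\begin{cases}L^{-1},&L\le K^{2/r}\\ (K^2L)^{-1/(r+1)},&K^{2/r}\le L\le K^{4/(r-1)}\\ K^{-2/(r-1)},&L\ge K^{4/(r-1)}.\end{cases}\tag{3}$$
For $r=2$, (2) reduces to $\max\{1/K,1/L\}$, and the conflict disappears from the exponent.

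For comparison, the counters of the block partitioning scheme occupy about $(r/2)\log N$ bits and yield redundancy $N^{-1/2+o(1)}$. By (2), the same storage can yield $N^{-1+o(1)}$, and no smaller multiple of $\log N$ can.

Section II defines the model, and Section III proves the lower bound. Section IV describes a block code that checks its own estimate. Section V turns it into a strongly sequential randomized scheme, and Section VI treats deterministic schemes. Section VII concludes the paper. The longer proofs are in the appendices.

## II. Notation and Definitions

The alphabet $\Sigma$ has $r\ge2$ letters, and $d\triangleq r-1$. A PSMS emits independent letters $X_t$ with probability mass functions (PMF's) $\theta(t)$. A *transition* is a time at which $\theta(t)\ne\theta(t-1)$, and the transitions divide the sequence into *segments*. No restriction is placed on the PMF's or on the spacing of the transitions. When convenient, the last segment is continued beyond time $N$.

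A *$K$-state scheme* consists of at most $K$ states, an initial distribution, a PMF $q_s$ on $\Sigma$ for each state $s$, and a next-state law $p(s'\mid s,x)$. The letter $X_t$ is coded with $q_{S_{t-1}}$, and $S_t$ is then drawn from $p(\cdot\mid S_{t-1},X_t)$. Neither $q$ nor $p$ depends on time, so any clock must be part of the state.

A scheme is *deterministic* if its initial distribution and next-state laws are point masses. Otherwise it is *randomized*, and the encoder and decoder share its random choices. As in [17], we use ideal code lengths. Thus $\log K$ is the writable storage of the probability model; it excludes the fixed tables and the arithmetic coder.

The *cost* of letter $t$ is the divergence $D(\theta(t)\|q_{S_{t-1}})$, measured in nats. Since $X_t$ is independent of $S_{t-1}$, the average redundancy is
$$R_N=\frac1N\sum_{t=1}^N E\,D(\theta(t)\|q_{S_{t-1}}).\tag{4}$$
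We write $R_{N,C}$ for its supremum over all PSMS's with at most $C<N$ transitions, and put $L\triangleq N/(C+1)$.

The symbol $\log$ denotes the binary logarithm, and $\|\cdot\|$ the maximum norm. Pinsker's inequality gives $D(\theta\|q)\ge2\|\theta-q\|^2$. Constants in $O(\cdot)$, and positive constants denoted by $c_r$, depend only on $r$; the latter may change from line to line. For $K\ge4$, we write $x\lesssim y$ if
$$x\le y\cdot2^{O(\sqrt{\log K\log\log K})}.$$

## III. A Lower Bound on the Redundancy

Suppose that a scheme is fed with letters drawn from its own coding distributions. If its redundancy is small, this self-driven run resembles the true run for a long time. But the self-driven run does not involve the source, so it can be used to divide the states into disjoint sets, one for each distinguishable source. Some of these sets must be small, and a machine confined to a small set cannot respond to a small transition. This reasoning leads to the following theorem.

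*Theorem 1:* For every $K$-state scheme, randomized or not, and all $N>C\ge1$,
$$R_{N,C}\ge c_r\Phi(K,L).\tag{5}$$

The theorem limits accuracy and adaptation jointly. Suppose that $NR_{N,C}\le NR+(C+1)B$ for all $N$ and $C$, where $0<R\le1\le B$. Thus $R$ bounds the steady-state redundancy and $B$ the additional cost of a segment. Taking $C=1$ and $N=\lceil2B/R\rceil$ in (5) gives
$$K^2R^{\,r}B\ge c_r.\tag{6}$$

The proof uses the following lemma. Its method was introduced into finite-memory estimation in [10].

*Lemma 1:* Let $V$ be a set of $w$ states, and let $T$ be independent of the run, with $\Pr(T=t)=\gamma(1-\gamma)^t$ for $t\ge0$. For a fixed initial distribution and stationary sources $\theta$ with positive entries,
$$P_\theta(S_0,\dots,S_T\in V,\ S_T=s)=F_s(\theta)/Z(\theta),$$
where $F_s$ and $Z$ are homogeneous polynomials of degree $w$ with nonnegative coefficients.

*Proof:* Form an absorbing chain with transient set $V$. From $s$, it enters an absorbing copy of $s$ with probability $\gamma=\gamma\sum_a\theta_a$. Otherwise it makes a move of the scheme, and is absorbed if it leaves $V$. Every edge probability is a linear form in $\theta$ with nonnegative coefficients.

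A *forest* chooses one outgoing edge at each transient state without creating a cycle. Its weight is the product of the edge probabilities. By the Markov chain forest theorem [5, Ch. 6, Lemma 3.3], the probability of absorption at a given state is the total weight of the forests that lead there from the starting state, divided by the total weight of all forests. Each forest has $w$ edges. Averaging over the starting state proves the lemma. □

*Proof of Theorem 1:* First fix a length $n$ and an arbitrary initial distribution, and put $\varepsilon^2=R_{n,1}$. We show that
$$\varepsilon^2\ge c_r\Phi(K,n).\tag{7}$$
Some letter $a$ satisfies $E[-\ln q_{S_0}(a)]\ge\ln r$. The source concentrated on $a$ gives
$$n\varepsilon^2\ge\ln2,\tag{8}$$
which is the first term of (7). Since $\Phi\le1$, we may assume that $\varepsilon$ is below a constant depending on $r$, and hence that $n$ is large.

Let $A=10^5$, $\gamma=A\varepsilon^2$, and $h=\lfloor n/2\rfloor$, and let $T$ be as in Lemma 1. By (8),
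$$\Pr(T\ge h)\le e^{-A/5}.\tag{9}$$
Choose a set $G$ of at least $c_r\varepsilon^{-d}$ PMF's, with entries at least $1/(2r)$ and mutual distances at least $3A\varepsilon$. The sets
$$O_\theta\triangleq\{s:\|q_s-\theta\|\le A\varepsilon\},\qquad\theta\in G,$$
are disjoint. Let $Q_s$ be the law of the self-driven run from $s$, in which $X_t$ is drawn from $q_{S_{t-1}}$. The sets
$$V_\theta\triangleq\{s:Q_s(S_T\in O_\theta)>1/2\}$$
are then disjoint as well. Fix $\theta\in G$ for which
$$w\triangleq|V_\theta|\le K/|G|=O(K\varepsilon^d).\tag{10}$$

We next show that the scheme becomes confined to $V_\theta$. Under the stationary source $\theta$, the first $n$ letters have expected cost at most $n\varepsilon^2$. By averaging, there is a time $t_0<h$ such that the states $Y_t\triangleq S_{t_0+t}$ satisfy
$$\sum_{t<h}\gamma(1-\gamma)^tE\,D(\theta\|q_{Y_t})\le3\varepsilon^2.\tag{11}$$
A state outside $O_\theta$ costs at least $2A^2\varepsilon^2$. Hence (9) and (11) give $P_\theta(Y_T\notin O_\theta)<0.005$.

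Let $Q$ be the self-driven law with the same distribution of $Y_0$. By the chain rule and data processing, the divergence between the laws of $(T,Y_0,\dots,Y_{\min(T,h)})$ under $P_\theta$ and $Q$ is at most
$$\sum_{t<h}(1-\gamma)^{t+1}E\,D(\theta\|q_{Y_t})\le3/A.$$
By Pinsker's inequality and (9), the two laws of $(T,Y_0,\dots,Y_T)$ are within $0.005$ in total variation. In particular, $Q(Y_T\notin O_\theta)\le0.01$.

Suppose the self-driven run visits the complement of $V_\theta$ by time $T$. Since $T$ is memoryless, it then ends outside $O_\theta$ with conditional probability at least $1/2$. Such a visit therefore has $Q$-probability at most $0.02$. Consequently, the event
$$\mathcal E\triangleq\{Y_0,\dots,Y_T\in V_\theta,\ Y_T\in O_\theta\}$$
satisfies $P_\theta(\mathcal E)\ge0.96$. It follows that $w\ge1$, and (10) gives $\varepsilon^2\ge c_rK^{-2/d}$.

Now introduce a transition. Obtain $\theta'$ from $\theta$ by moving mass $\delta=1/(16rw)$ from one letter to another, and switch to $\theta'$ after $t_0$ letters. The distribution of $Y_0$ is unchanged, and every ratio $\theta'_a/\theta_a$ is within $1/(8w)$ of one. Lemma 1 gives
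$$P_{\theta'}(\mathcal E)\ge0.96\left(\frac{1-1/(8w)}{1+1/(8w)}\right)^w>0.7.$$
Together with (9), this implies $\sum_{t<h}P_{\theta'}(Y_t\in O_\theta)\ge1/(2\gamma)$.

If $\delta\ge2A\varepsilon$, each visit to $O_\theta$ now costs at least $\delta^2/2$, so $n\varepsilon^2\ge c_r\delta^2/\varepsilon^2$. If $\delta<2A\varepsilon$, the same inequality follows from (8). By (10), $\delta\ge c_r/(K\varepsilon^d)$. Hence
$$\varepsilon^{2(d+2)}\ge c_r/(K^2n),$$
which is the fourth term of (7).

The term $1/K$ needs a separate argument only for $r=2$. It is a finite-length form of the bound in [10]. Identify $\theta$ with the probability of one letter, and take $G$ equally spaced in $[1/4,3/4]$, with spacing $3A\varepsilon$. Start at time zero and use $\gamma=5/n$. Every $\theta\in G$ satisfies
$$P_\theta(S_T\notin O_\theta)\le e^{-5}+5/(2A^2)<0.02.$$
By Lemma 1 with $V$ the whole state set, the law of $S_T$ is a marginal of a law
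$$\mu_\theta(s,y)\propto\alpha_{s,y}\left(\frac{\theta}{1-\theta}\right)^y,\qquad0\le y\le K,$$
with $\alpha_{s,y}\ge0$ independent of $\theta$. For neighbors $\theta<\theta'$ in $G$, these laws are at least $0.96$ apart in total variation. Therefore
$$1\le D(\mu_\theta\|\mu_{\theta'})+D(\mu_{\theta'}\|\mu_\theta)=(E_{\theta'}y-E_\theta y)\ln\frac{\theta'(1-\theta)}{\theta(1-\theta')}.$$
The mean of $y$ thus increases by at least $c_r/\varepsilon$ across each of at least $c_r/\varepsilon$ gaps. Hence $K\ge c_r/\varepsilon^2$, which completes the proof of (7).

Finally, take $k=\lceil C/2\rceil$ consecutive intervals of length $n=\lfloor N/k\rfloor$. Apply (7) to each in turn, with the state distribution left by the preceding intervals. The resulting source has at most $2k-1\le C$ transitions. Since $kn\ge N/2$ and $n\le3L$, we obtain (5). □

## IV. A Self-Checking Block Code

The block code first learns an estimate. It then keeps the estimate until a timer expires or a test rejects it. A test of resolution $\delta$ needs a counter with about $1/\delta$ values, and two devices make room for these counters.

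First, a fine test may be interrupted by a coarse one. The fine counter is rounded at random, which frees its low digits for the coarse counter.

Second, when a counter does not fit beside the estimate, the code erases some of the *middle* digits of the estimate. It then measures them again, starting from the least significant. The largest counter is thus needed when the fewest digits are stored. One erased digit is remembered, and a change in it reveals a transition.

Several ingredients are borrowed. Recovering digits from the least significant upward follows Kitaev's phase estimation [9]. Randomly scheduled tests at many scales are used for nonstationary bandits in [1]. Replacing clocks by probabilistic counters goes back to Morris [14].

Assume that $K$ exceeds a constant depending on $r$. Put $\ell=\lceil\log K\rceil$, let $\lambda$ be the power of two in $[20\ell,40\ell)$, and define
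$$b=2^{\lceil\sqrt{\ell\log\ell}\rceil},\qquad M=\lceil\ell/\log b\rceil.$$
Note that $b\lesssim1$ and $\lambda^M\lesssim1$.

The code $\mathcal B(m,J)$ has integer parameters $m\ge1$ and $J\ge0$, with $b^m2^J\le2^\ell$. For $r=2$ we require $J=0$. Define
$$\delta_i=b^{-i},\qquad\Delta=\delta_m,\qquad\rho_j=32\Delta\,2^{j-J},\qquad\varepsilon=\rho_0,\qquad\nu=4^J/\varepsilon^2.\tag{12}$$
The code estimates the vector $z$ with entries $z_a=\sqrt{\theta_a}$. This vector lies on the nonnegative part $\mathbb S$ of the Euclidean unit sphere.

Each letter is read by exactly one procedure, and is called a *step* of that procedure. All other operations take place between letters. At each step at most one of several *options* is selected, with the probabilities given below, independently of the letter. A *timer of rate $p$* offers the option "tick" with probability $p$ at each step of its procedure. It expires at tick number $2\lambda$.

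There are four procedures.

1) *Compare$(a,y,\delta)$.* Start a timer of rate $\delta^2/\lambda^3$ and a counter $Y=0$, and let $H=\lambda^2/\delta$. At each step, provided that $\delta\le y\le1$ and $|Y|<H$, add
$$(\mathbf 1\{X_t=a\}-y^2)/y$$
to $Y$. Round without bias to one of the two nearest integers, and clip to $[-H,H]$. When the timer expires, answer "$+$" if $y<\delta$ or $Y>0$, and "$-$" otherwise. The answer is *correct* if it is "$+$" whenever $z_a\ge y+\delta$ and "$-$" whenever $z_a\le y-\delta$.

2) *Measure$(a,y,W,\delta)$.* Set $v=y$ and $w=W$. While $w>\delta$, halve $w$, and add $w$ to $v$ with the sign returned by Compare$(a,v,\delta)$. Return $v$.

3) *Check$(i)$.* This procedure tests a coarse estimate $u$. For each $a\in\Sigma$, run Compare$(a,u_a+2\delta_i,\delta_i)$ and Compare$(a,u_a-2\delta_i,\delta_i)$. Raise an *alarm* unless the answers are "$-$" and "$+$", respectively.

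4) *Refresh$(j)$.* Let $a^*$ be the first letter that maximizes $u_a$. Each $a\ne a^*$ has a register $f_a\in[0,\rho_J)$, initially zero, whose $J$ binary digits have place values $\rho_0,\dots,\rho_{J-1}$. Reduce all these registers modulo $\rho_j$. Then, for $i=j,\dots,J-1$ in this order, and for each $a\ne a^*$, compute
$$v=\text{Measure}(a,u_a,8\Delta,\rho_i/16).$$
Replace $f_a$ by whichever of $f_a$ and $f_a+\rho_i$ is nearer to $v$ modulo $\rho_{i+1}$, and discard $v$.

A block has three phases. An alarm ends it at once.

1) *Learning.* Start with $u=0$. In stage $h=1,\dots,m\log b$, replace each $u_a$ in turn by Measure$(a,u_a,2^{1-h},2^{-h-1})$. At the end of the stage, raise an alarm if $u$ is farther than $2^{-h}$ from $\mathbb S$.

2) *Refinement.* Run Refresh$(0)$.

3) *Holding.* Run a loop of *idle* steps with a timer of rate $1/\nu$. When it expires, the block ends *normally*. For each $1\le j<J$, an idle step offers an *audit of order $j$*, with probability
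$$\pi_j=\rho_j^2\,4^{-J}.$$
The audit saves one of the $dJ$ digits of the registers $f_a$, chosen uniformly. It runs Refresh$(j)$ and raises an alarm if that digit has changed. Otherwise the loop resumes.

Checks enter as interruptions. Level $i\in\{1,\dots,m\}$ becomes *enabled* when learning stage $i\log b$ is complete. The steps of the comparisons made by Check$(i)$ have *rank* $i$, and all other steps have rank $m+1$. For each enabled level $i$ below its rank, a step offers the option "call Check$(i)$," with probability $\delta_i^2$. The caller is suspended until the check returns. If the caller is a comparison, it rounds $Y$ in that step to one of the two nearest multiples of $1/\delta_i$, again without bias.

The option probabilities at any step sum to less than one. A comparison that can call Check$(i)$ always has resolution $\delta\le\delta_i$, so its bound $H$ is a multiple of $1/\delta_i$.

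It remains to specify the coding distribution. For $a\ne a^*$, let $\hat z_a$ be the point of $[u_a-16\Delta,u_a+16\Delta)$ congruent to $f_a$ modulo $32\Delta$. Put
$$\hat z_{a^*}=\Big(1-\sum_{a\ne a^*}\hat z_a^2\Big)_+^{1/2}.\tag{13}$$
For a vector $v$, let $q[v,\eta]$ be the PMF proportional to $v_a^2+\eta^2$. Steps of the holding phase that lie outside audits, including those of checks, are called *hold steps*. They are coded with $q[\hat z,\varepsilon]$. All other steps are coded with $q[u,\varepsilon]$.

The states of $\mathcal B(m,J)$ are its reachable configurations. The next theorem summarizes its behavior.

*Theorem 2:* Run $\mathcal B(m,J)$ on any PSMS, and let $\chi$ be the number of transitions inside the block.

a) The number of states is $\lesssim\Delta^{-(d+1)}2^{dJ}$.

b) From any state, the expected total cost until the block ends is $\lesssim4^J+E\chi$.

c) From the initial state, with probability at least $1-2^{-10\ell}$, the block either ends normally after at least $\nu$ letters, or ends in an alarm and has $\chi\ge1$.

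The proof is given in Appendix A. In part b), the term $4^J$ is paid only once per block, however many transitions the block contains. This is what allows adaptation to an unknown $C$.

## V. A Strongly Sequential Scheme

For a fixed number of states, a larger $J$ gives a finer estimate and a slower response. The scheme therefore increases $J$ for as long as no alarm occurs. This combines the growing blocks of [17] with another idea of that paper, that the readiness for a transition should depend on the time since the last one.

Let $K'=K/2^{\alpha\sqrt{\ell\log\ell}}$, where $\alpha$ is a sufficiently large constant depending on $r$. Let $m_J$ be the largest integer such that
$$b^{m_J(d+1)}2^{dJ}\le K'.\tag{14}$$
For $r\ge3$, let $J^*$ be the largest $J$ with $m_J\ge1$. For $r=2$, let $J^*=0$.

The scheme runs consecutive blocks $\mathcal B(m_J,J)$, each from its initial state, beginning with $J=0$. After a normal end, it replaces $J$ by $\min\{J+1,J^*\}$. After an alarm, it resets $J$ to zero. By Theorem 2a), it has at most $K$ states.

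*Theorem 3:* For every $K\ge4$ there is a randomized $K$-state scheme such that, simultaneously for all $N>C\ge0$,
$$R_{N,C}\lesssim\Phi(K,L).\tag{15}$$

*Proof:* For bounded $K$, the uniform PMF suffices. Otherwise use the scheme above, and let $\varepsilon_J$ and $\nu_J$ be the parameters (12) of block type $J$. The maximality of $m_J$ and $J^*$ gives
$$K^24^{J(d+2)}\lesssim\nu_J^{\,d+1},\qquad\varepsilon_{J^*}^2\lesssim\max\{K^{-1},K^{-2/d}\}.\tag{16}$$

Consider the blocks that begin within the first $N$ letters. Call such a block *faulty* if the conclusion of Theorem 2c) fails for it. Their number $F$ satisfies $EF\le N2^{-10\ell}$, and there are at most $C+F$ alarms. Applying Theorem 2b) at the start of each block, we obtain
$$NR_N\lesssim C+E\sum_{\text{blocks}}4^J.$$

The first block, and each block that follows an alarm, contributes one to this sum. A block that follows a faulty one contributes at most $4^\ell$. Every other block follows a *full* block, meaning one that lies within the first $N$ letters and ended normally after at least $\nu_J$ letters. It contributes at most four times as much as that predecessor.

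There are at most $N/\nu_J$ full blocks of type $J$. For $J<J^*$ there are also at most $C+1+F$ of them, since an alarm separates any two. Therefore
$$R_N\lesssim\frac1L+\varepsilon_{J^*}^2+\sum_{J<J^*}\frac{4^J}{\max\{\nu_J,L\}}+2^{-8\ell}.$$
By (16), each of the at most $\ell$ terms in the sum is $\lesssim(K^2L)^{-1/(d+2)}$. The other terms are $\lesssim\Phi(K,L)$ as well. □

## VI. Deterministic Schemes

Shared randomness can be removed when a design value $L_0$ of the segment length is given. The scheme then uses one block type at a time and draws its random bits from the data by von Neumann's method [15], as was done in [10].

Nearly constant sources require care, because they supply random bits very slowly. For these sources, the scheme combines letters into groups. The counter for the group length takes memory, but the group statistics are needed to correspondingly lower accuracy.

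*Theorem 4:* For every $K\ge4$ and $L_0\ge1$ there is a deterministic $K$-state scheme such that, for all $N>C\ge0$,
$$R_{N,C}\lesssim\Phi(K,L_0)\left(1+\frac{L_0}{L}\right).\tag{17}$$

The proof is given in Appendix B. The choice $L_0=L$ matches Theorem 1. For $r=2$, the single choice $L_0=K$ gives $R_{N,C}\lesssim1/K+1/L$ for all $N$ and $C$.

Substituting $K=\lceil N^\beta\rceil$ in Theorems 1 and 4 gives the best exponent attainable with logarithmic storage.

*Corollary 1:* Fix $r\ge2$, $C\ge1$, and $\beta>0$. The least value of $R_{N,C}$ over schemes with $\lceil N^\beta\rceil$ states is $N^{-E(\beta)+o(1)}$, where
$$E(\beta)=\min\left\{1,\ \beta,\ \frac{2\beta}{r-1},\ \frac{2\beta+1}{r+1}\right\}.\tag{18}$$
This holds both for deterministic and for randomized schemes. In particular, $E(\beta)=1$ if and only if $\beta\ge r/2$.

## VII. Summary and Conclusions

For every fixed alphabet, the minimax average redundancy of time-invariant finite-state coding of PSMS's has been determined up to a factor $K^{o(1)}$. For binary sources, accuracy and fast adaptation are compatible within that factor. For larger alphabets they compete according to (6), which produces the middle region of (3).

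Several questions remain. The factor $K^{o(1)}$ hides all logarithmic terms, so the schemes are not shown to attain the coefficient in (1). The results do not determine the pointwise redundancy. For $r\ge3$, we do not know whether one deterministic machine can attain the optimal exponent for all $L$. Finally, a free external clock can greatly reduce the memory needed for a test [4], and Theorem 1 covers clocked schemes only when the clock is counted in the storage.

## Appendix A
## Proof of Theorem 2

We use four lemmas. They concern the cost of a letter, the reliability of the random procedures, their durations, and the digits of the estimate.

*Lemma A.1:* If $\|v\|\le3$ and $2^{-\ell}\le\eta\le1$, then
$$D(\theta\|q[v,\eta])=O(\ell)\,(\|v-z\|^2+\eta^2).$$

*Proof:* Write $D(\theta\|q)=\sum_aq_a\psi(\theta_a/q_a)$, where $\psi(x)=x\ln x-x+1$. For $x\le4$, we have $\psi(x)\le(x-1)^2\le9(\sqrt x-1)^2$. For $x\ge4$, we have $\psi(x)\le4(\sqrt x-1)^2\ln x$. Since $q_a\ge\eta^2/(10r)$, the divergence is $O(\ell)\|z-\sqrt q\|_2^2$.

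Now $\sqrt q=w/\|w\|_2$, where $w_a=\sqrt{v_a^2+\eta^2}$. Hence $\|z-\sqrt q\|_2\le2\|z-w\|_2$, and $|z_a-w_a|\le|z_a-v_a|+\eta$. □

Whatever its comparisons answer, Measure returns a value within $W$ of $y$. Thus $\|u\|\le2$ and $\|\hat z\|\le3$, and every letter costs $O(\ell)$.

Let $T^*=2^{5\ell}$. A run of the block, from any state, is called *regular* if the following two conditions hold during its first $T^*$ steps.

(R1) Among any $n$ consecutive offers of an option of probability $p$, the option is selected at most $\lambda(1+np)$ times, and at least once if $n\ge\lambda/p$. Here the ticks of each timer, the calls of each check level, and the audits of each order are separate options.

(R2) Every comparison that begins during the run, and is completed within the segment in which it began, is correct.

Under (R1), a timer of rate $p$ expires within $2\lambda^2/p$ steps of its procedure. A newly started timer lasts at least $1/p$ such steps.

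*Lemma A.2:* From any state and for any PSMS, the run is regular with probability at least $1-2^{-10\ell}$.

*Proof:* Starting at any given time, the successive offers of an option form Bernoulli trials. A Chernoff bound shows that each of the two failures in (R1) has probability at most $e^{-\lambda}$, for a given starting time and a given $n$.

For (R2), the cases $y<\delta$ and $y>1$ are always correct. Let $\delta\le y\le1$ and $z_a\ge y+\delta$; the other case follows by replacing $Y$ with $-Y$. Before clipping, the increment $\xi$ of $Y$ has conditional mean $\mu=(z_a^2-y^2)/y\ge\delta$, and $|\xi|\le2/\delta$. The rounding adds variance at most
$$\frac14+\sum_{i\le m}\delta_i^2\,\frac1{4\delta_i^2}\le M.$$
Since $z_a^2/y^2\le1+|\mu|/\delta$, it follows that
$$E\xi^2\le z_a^2/y^2+1+M\le(M+3)|\mu|/\delta.$$

Put $\kappa=\delta/(2M+6)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $Ee^{-\kappa\xi}\le e^{-\kappa\delta/2}$. Thus $\exp(-\kappa Y_t+\kappa\delta t/2)$ is a supermartingale. Here $t$ counts the steps of the comparison, and the process is stopped when $|Y|\ge H$ or when the comparison, the segment, or the block ends.

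By the maximal inequality, $Y_t>\delta t/2-H$ throughout, except with probability $e^{-\kappa H}\le e^{-\lambda}$. On this event the counter never reaches $-H$, and it reaches $H$ within $4\lambda^2/\delta^2$ steps. Under (R1) the comparison has at least $\lambda^3/\delta^2$ steps, so it is correct.

A union bound gives total failure probability $O(\ell)(T^*)^2e^{-\lambda}\le2^{-10\ell}$. □

*Lemma A.3:* There are numbers $W_i\lesssim\delta_i^{-2}$ and $U_j\lesssim\rho_j^{-2}$ such that every regular run has the following properties.

1) An interval of the block that contains $n$ steps of rank greater than $i$ has length $\lesssim n+\delta_i^{-2}$.

2) After level $i$ is enabled, any $W_i$ consecutive steps contain an entire execution of Check$(i)$.

3) The number of steps before level $i$ is enabled is $\lesssim\delta_i^{-2}$. An execution of Refresh$(j)$, including its interruptions, lasts at most $U_j$ steps.

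4) There are $\lesssim4^j$ audits of order $j$. The block has length $\lesssim\nu$ and ends before time $T^*$.

*Proof:* We work within the first $T^*$ steps. Let $\Lambda=9r\lambda^6$. We prove by induction that the length in 1) is at most $\Lambda^i(n+\delta_i^{-2})$, which is clear for $i=0$.

For $i\ge1$, the interval meets at most $1+\lambda(1+n\delta_i^2)$ executions of Check$(i)$. Each has at most $4r\lambda^5\delta_i^{-2}$ steps of rank $i$. The number $n'$ of steps of rank greater than $i-1$ therefore satisfies
$$n'+\delta_{i-1}^{-2}\le\Lambda(n+\delta_i^{-2}).$$
This completes the induction, and $\Lambda^M\lesssim1$ gives 1).

An interval longer than $\Lambda^i(\lambda+1)\delta_i^{-2}$ contains at least $\lambda\delta_i^{-2}$ steps of rank greater than $i$, and hence a call of Check$(i)$. The check itself contains no such steps, so it lasts at most $\Lambda^i\delta_i^{-2}$ steps. This proves 2).

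A comparison of resolution $\delta$ has $\lesssim\delta^{-2}$ steps of its own. Summing over the comparisons involved and applying 1) proves 3).

Finally, there are $\lesssim\nu$ idle steps, and hence $\lesssim1+\nu\pi_j=1+4^j$ audits of order $j$. Since $4^j\rho_j^{-2}=\varepsilon^{-2}$, all the refreshes together take $\lesssim\varepsilon^{-2}$ steps. By 1) and 3), the total number of steps is $\lesssim\nu\le2^{4\ell}$. For large $K$ this is less than $T^*$. □

*Lemma A.4:* Suppose that the source is constant and that all comparisons are correct.

1) If $|z_a-y|\le W$, then Measure$(a,y,W,\delta)$ returns $v$ with $|v-z_a|<2\delta$.

2) If $\|u-z\|<5\Delta$ and $j<J$, then after Refresh$(j)$ we have $|\hat z_a-z_a|\le5\rho_j/8$ for all $a\ne a^*$. If these errors were at most $3\rho_j/8$ beforehand, the registers are unchanged.

*Proof:* Each iteration of Measure preserves $|v-z_a|<w+\delta$, which proves 1).

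For 2), consider the choice of digit $i$. Let $x\le\rho_i/2$ be the distance between $f_a$ and $z_a$ modulo $\rho_i$. Modulo $\rho_{i+1}$, the two candidates are at distances $x$ and $\rho_i-x$ from $z_a$. The measurement error is less than $\rho_i/8$. Hence the nearer candidate is chosen if $x\le3\rho_i/8$, and in every case the new distance is at most $5\rho_i/8$.

Since $5\rho_i/8\le3\rho_{i+1}/8$, the distance does not change after digit $j$. At the end, some point congruent to $f_a$ is within $5\rho_j/8\le10\Delta$ of $z_a$. This point is within $15\Delta$ of $u_a$, so it equals $\hat z_a$. If the original error was at most $3\rho_j/8$, the original digit gives the nearer candidate at every stage and is restored. □

*Proof of Theorem 2a):* A comparison of resolution $\delta$ that is suspended by Check$(i)$ has at most $3\lambda^2\delta_i/\delta$ counter values. The active comparison, of resolution $\delta$, has at most $3\lambda^2/\delta$. Along a chain of nested calls, the product of these numbers telescopes. Timers, letters, and loop indices contribute $\lambda^{O(1)}$ values at each of at most $M+1$ depths. The whole chain thus has $\lesssim1/\delta$ configurations, where $\delta$ is its finest resolution.

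During learning stage $h$, the vector $u$ lies on a lattice of spacing $2^{-h-1}$, within $O(2^{-h})$ of $\mathbb S$. It therefore has $O(2^{dh})$ values. Learning needs $\lesssim\Delta^{-(d+1)}$ states, and the hold steps need $\lesssim\Delta^{-d}\,2^{dJ}\,\Delta^{-1}$.

While digit $i$ is being measured, the registers $f_a$ have at most $2^{d(i+1)}$ joint values. The variable $v$ of Measure has $O(2^{J-i})$ values, and the counters have $\lesssim2^{J-i}/\Delta$ configurations. The saved digit adds a factor $O(\ell)$. The total is
$$\lesssim\Delta^{-(d+1)}\,2^{di}\,4^{J-i}\le\Delta^{-(d+1)}2^{dJ},$$
because $d\ge2$ whenever $J>0$. □

*Proof of Theorem 2c):* Consider a regular run from the initial state. A normal end requires at least $\nu$ idle steps. Suppose that $\chi=0$. By Lemma A.4, $\|u-z\|<2^{-h}$ from the end of stage $h$ onward. Hence neither the test of the distance to $\mathbb S$ nor an enabled check raises an alarm.

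If $J\ge1$, the errors after Refresh$(0)$ are at most $5\rho_0/8\le3\rho_1/8$. No audit then changes a digit, so there is no alarm. □

*Proof of Theorem 2b):* From any state, the block ends within $T^*$ steps with probability at least $1/2$. Its expected remaining length is thus always at most $2T^*$. Irregular runs contribute at most $O(\ell)\,2^{-10\ell}\cdot3T^*=O(1)$ to the expected cost.

We also need a bound for the coordinate $a^*$. Let $z'\in\mathbb S$ satisfy $\|u-z'\|<5\Delta$. Then $z'_{a^*}\ge r^{-1/2}-10\Delta\ge1/(2\sqrt r)$, and (13) gives
$$\|\hat z-z'\|=O\Big(\max_{a\ne a^*}|\hat z_a-z'_a|\Big).\tag{A.1}$$
The last test of the learning phase guarantees that such a $z'$ exists. Hence $\|\hat z-u\|=O(\Delta)$ at every hold step.

Let $z(t)$ correspond to $\theta(t)$, and put $e_t=\|u-z(t)\|$. We divide the steps of a regular run into three classes.

*1) Steps with $e_t\ge5\Delta$.* Each costs $\lesssim e_t^2$. After level $i$ is enabled, every coordinate of $u$ moves by less than $2\delta_i$ in total. So if $e_t\ge5\delta_i$ at such a time, the error exceeds $3\delta_i$ for the rest of the segment. Any entire Check$(i)$ in that part of the segment raises an alarm.

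By Lemma A.3, the number of steps with $e_t\ge5\delta_i$ is therefore $\lesssim(\chi+1)\delta_i^{-2}$. Since $e_t<5\delta_0$ always, this class costs
$$\lesssim(\chi+1)\sum_{i=1}^m\delta_{i-1}^2\delta_i^{-2}\lesssim\chi+1.\tag{A.2}$$

*2) Steps with $e_t<5\Delta$ during learning or a refresh.* Each costs $\lesssim\Delta^2$. By Lemma A.3 there are $\lesssim\varepsilon^{-2}$ of them. Their total cost is $\lesssim4^J$.

*3) Hold steps with $e_t<5\Delta$.* Put $g_t=\max_{a\ne a^*}|\hat z_a-z_a(t)|$, so that $g_t<\rho_J$. By (A.1), such a step costs $\lesssim g_t^2+\varepsilon^2$. The steps with $g_t\le\rho_1$ cost $\lesssim\nu\varepsilon^2=4^J$ in total.

For $1\le j<J$, call a step of this class *$j$-bad* if $\rho_j<g_t\le\rho_{j+1}$. Call it *$j$-exposed* if it is also idle and its segment continues for at least $U_j$ further letters. Whether a step is $j$-exposed is determined by the time and the preceding state. Let $I_j$ be the number of $j$-exposed steps in the run, regular or not.

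A $j$-exposed step starts an audit of order $j$ with probability $\pi_j$. Apply Lemmas A.2–A.4 from the start of that audit. With probability at least $1/2$, the refresh either is ended by an alarm or changes a digit. The course of the refresh does not depend on which digit was saved. The audit therefore ends the block with conditional probability at least $1/(2dJ)$. At most one audit can end the block, so
$$EI_j\le2dJ/\pi_j\lesssim4^J\rho_j^{-2}.\tag{A.3}$$

At most $I_j+(\chi+1)U_j$ idle steps are $j$-bad. To count the other $j$-bad steps, cut the hold steps into intervals at the audits and the transitions. In a regular run there are $\lesssim4^J+\chi$ intervals. Within each, either all steps are $j$-bad or none is. By Lemma A.3, an interval with $n$ idle steps has length $\lesssim n+\Delta^{-2}$.

Since $\Delta^{-2}\lesssim\rho_j^{-2}$, the number of $j$-bad steps is
$$\lesssim I_j+(4^J+\chi)\rho_j^{-2}.$$
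Each costs $\lesssim\rho_j^2$. Summing over $j$ and using (A.3), we find that this class contributes $\lesssim4^J+E\chi$ to the expected cost. Adding the three classes completes the proof. □

## Appendix B
## Proof of Theorem 4

As before, we may assume that $K$ is large. It suffices to construct a scheme with $\lesssim K$ states, since dividing $K$ by a factor $\Gamma\ge1$ increases $\Phi$ by at most $\Gamma^2$. Define
$$k(R,B)\triangleq\max\{R^{-\max(d,2)/2},\ R^{-(d+1)/2}B^{-1/2}\}.$$

*Lemma B.1:* Let $2^{-\ell}\le R\le1\le B$. There is a randomized scheme with $\lesssim k(R,B)$ states whose expected cost on any $n$ stationary letters, from any state, is $\lesssim B+nR$. Each pair of a state and a letter has at most $\lambda^{O(1)}$ possible successors, and each letter costs $O(\ell)$.

*Proof:* Take $J=\lfloor\frac12\log\min\{B,1/R\}\rfloor$ if $r\ge3$, and $J=0$ if $r=2$. Let $m$ be the least positive integer with $b^{-m}\le2^J\sqrt R$, and repeat $\mathcal B(m,J)$ indefinitely. Then $4^J\le B$ and $\varepsilon^2=O(R)$. By Theorem 2a), the number of states is $\lesssim R^{-(d+1)/2}2^{-J}\lesssim k(R,B)$.

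By Theorem 2c), the expected number of blocks met by $n$ stationary letters is at most $2+n/\nu+n2^{-10\ell}$. By Theorem 2b), each costs $\lesssim4^J$ on average. The remaining assertions follow from the construction. □

Now put $R=\Phi(K,L_0)$ and $B=\min\{RL_0,1/R\}$. By (2), $2^{-\ell}\le R\le1\le B$ and $k(R,B)\le K$. Both exponents of $1/R$ in the definition of $k$ are at least one. Hence
$$\sigma\,k(\sigma R,B)\le K,\qquad1\le\sigma\le1/R.\tag{B.1}$$

*The Scheme:* The scheme keeps a letter $a^*$ and a power of two $\sigma\le\sigma_{\max}$, where $\sigma_{\max}$ is the largest power of two not exceeding $1/R$. It cuts the data into *groups* of $\sigma$ letters. The *symbol* of a group is its first letter different from $a^*$, or $a^*$ if there is none.

A *frame* consists of $\lambda'$ groups, where $\lambda'$ is a sufficiently large constant multiple of $\lambda$. The scheme counts the letters different from $a^*$ in the frame and applies two rules.

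1) If the count exceeds $(1-1/(2r))\lambda'$, the frame *overflows* and ends immediately. Then $\sigma$ is reset to one and $a^*$ is advanced cyclically.

2) If the frame is completed with a count below $\lambda'/8$, and $\sigma<\sigma_{\max}$, then $\sigma$ is doubled.

Either event starts a new *phase*. During a phase, the scheme simulates the machine of Lemma B.1 with parameters $(\sigma R,B)$.

A simulated step takes one symbol as its input and then obtains fair bits from subsequent disjoint pairs of symbols. A pair in which exactly one symbol equals $a^*$ yields a bit, given by the order. The successor state is selected by $\lambda^{O(1)}$ binary choices. Each choice compares $\lambda$ fair bits, one at a time, with the binary expansion of its probability. Every simulated step consumes the same number of bits, with unused bits discarded.

The simulation multiplies the number of states by $\lambda^{O(1)}$. It changes each next-state law by at most $\lambda^{O(1)}2^{-\lambda}$ in total variation. The position within a group takes $\sigma$ values, so by (B.1) the whole scheme has $\lesssim K$ states.

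To define the coding distribution, put $p=1-\theta_{a^*}$ and $x=\sigma p$. The PMF $\varphi$ of a symbol satisfies
$$\varphi_{a^*}=(1-p)^\sigma,\qquad\theta_a=\varphi_a\,g(\varphi_{a^*})\quad(a\ne a^*),$$
where
$$g(y)=\frac{1-y^{1/\sigma}}{1-y}=\frac1\sigma\int_0^1\big(y+(1-y)s\big)^{1/\sigma-1}ds.$$
We have $g\le1$. On $[1/(4r),1]$, the function $\sigma g$ lies between $1$ and $4r$ and has derivative $O(1)$, uniformly in $\sigma$.

If the simulated machine currently predicts $q'$, set
$$v_a=\sqrt{q'_a\,g\big(\max\{q'_{a^*},1/(4r)\}\big)},\qquad a\ne a^*.$$
Define $v_{a^*}$ as in (13), and code with $q[v,\sqrt R]$. Since $\sum_{a\ne a^*}v_a^2\le4r/\sigma$, Lemma A.1 shows that a letter always costs
$$\lesssim p+1/\sigma.\tag{B.2}$$

Call a phase *useful* if $1/16<x<1-1/(4r)$. In that case $1/(4r)\le\varphi_{a^*}\le e^{-1/16}$ and $\theta_{a^*}\ge1/(4r)$. The properties of $g$ and the argument for (A.1) give
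$$\|v-z\|^2=O\big(\|\sqrt{q'}-\sqrt\varphi\|_2^2/\sigma\big).$$
The squared Hellinger distance is at most the divergence. Hence a letter in a useful phase costs
$$\lesssim D(\varphi\|q')/\sigma+R.\tag{B.3}$$

*The Cost:* Consider $n\le\lceil B/R\rceil$ stationary letters, starting from any state. Note that $n\le2^{2\ell}+1$. We show that their expected cost is $\lesssim B$.

By Chernoff bounds, except with probability $O(ne^{-\lambda})$, every frame that begins among these letters behaves as follows. It overflows if $x\ge1-1/(4r)$, and does not overflow if $x\le1-1/r$. Its count is below $\lambda'/8$ if $x\le1/16$, and is not below $\lambda'/8$ if $x\ge1/4$. The exceptional event contributes $O(1)$ to the expected cost.

Outside that event, there are at most $r$ overflows. Indeed, once an overflow makes $a^*$ a most probable letter, we have $x\le1-1/r$. A later doubling leaves $x<1/2$, so no further overflow occurs. There are therefore at most $(r+1)(\ell+1)$ phases, of three kinds.

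1) If $x\ge1-1/(4r)$, or if $x\le1/16$ and $\sigma<\sigma_{\max}$, the phase meets at most two frames. By Wald's identity, $p$ times the expected length of a frame is at most $\lambda'+1$. By (B.2), each frame has expected cost $\lesssim1$.

2) If $x\le1/16$ and $\sigma=\sigma_{\max}$, then (B.2) bounds the cost by $\lesssim nR$.

3) If the phase is useful, we bound its cost by letting it continue for $n$ letters. This is permitted because costs are nonnegative. A fair bit takes $O(1)$ groups on average. A simulated step thus takes $\lesssim1$ groups on average, whatever the simulated state. An initial incomplete step costs $\lesssim1$ by (B.2), and at most $n/\sigma+1$ further steps begin. By (B.3), their expected cost is
$$\lesssim\sum_{t\le n/\sigma+1}\big(E\,D(\varphi\|q'_t)+\sigma R\big).$$
The rounding of the next-state laws changes this sum by $O(n^2\ell)\lambda^{O(1)}2^{-\lambda}=O(1)$. By Lemma B.1, the sum is $\lesssim B+nR$.

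Applying these bounds at the start of each of the first $(r+1)(\ell+1)$ phases gives expected cost $\lesssim B+nR\lesssim B$.

Finally, a PSMS with at most $C$ transitions can be cut into at most $C+1+NR/B$ stationary pieces of length at most $\lceil B/R\rceil$. Therefore
$$R_{N,C}\lesssim R+B/L\le R\,(1+L_0/L),$$
which is (17). □
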